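\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of ISS Estimates for a 1-$D$ Transport PDE and Burgers' Equation with Boundary and In-domain Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits four input-to-state stability (ISS) estimates that Zheng and Zhu derived, by splitting and De~Giorgi iteration, for strong solutions of 1-$D$ parabolic equations with Dirichlet boundary and in-domain disturbances. We use a single $L^2$ inequality for the distance from the solution to an interval. For the transport equation $u_t-\mu u_{xx}+mu_x+nu=f$ with $\mu>0$ and $\frac{m^2}{4\mu}+n\geq 0$, subtracting an explicit finite trigonometric sum makes the right-hand side of this inequality arbitrarily small, and the bounds in $L^\infty$-norm follow. For Burgers' equation, the inequality gives the bounds in $L^2$-norm directly. Three of the four estimates are obtained in full, with better constants. The fourth, an integral ISS estimate for the transport equation, is false for some of the stated values of its free parameter. We prove it for exactly the values for which it is true, and we prove a version with the optimal gain that needs no such parameter.
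\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) and integral ISS (iISS) \cite{Sontag89,Sontag98} bound the state of a system by a decaying function of its initial value and by the size of its disturbances. For partial differential equations (PDEs), Dirichlet boundary disturbances are a well-known obstacle to such bounds, because the usual energy identity contains an uncontrolled boundary flux; see the survey \cite{MP}.

Early results for parabolic PDEs used eigenfunction expansions and finite differences \cite{KK16,KK17}, or monotonicity \cite{MKK}. Zheng and Zhu \cite{ZZ17} split the system in two, and treated one part by De~Giorgi iteration and the other by Lyapunov functionals. Their main results, \cite[Theorems~7 and~8]{ZZ17}, are an ISS and an iISS estimate in $L^\infty$-norm for a transport PDE with diffusion, and the corresponding pair in $L^2$-norm for Burgers' equation with small disturbances (see also \cite{ZZ19}).

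Simpler tools have appeared since. Maximum principles are used in \cite{ZZmax,KK21}. In particular, Karafyllis and Krstic \cite{KK21} obtain weighted sup-norm estimates in terms of the supremum of the in-domain disturbance. The closest work to ours is the generalized Lyapunov method of Zheng and Zhu, presented in \cite{ZZ26}, which builds functionals by Stampacchia's truncation. As reported in \cite[Section~1]{ZZ26}, it has already been used to prove global ISS of Burgers' equation.

The present work treats both theorems of \cite{ZZ17} with one quadratic truncation inequality. The main observation is that, for the linear equation, this $L^2$ inequality is enough to give $L^\infty$ bounds. We subtract from the solution one trigonometric function that dominates the initial value, and the response to the first $N$ Fourier modes of the in-domain disturbance. The remainder is driven only by a Fourier tail, so its excess over the boundary disturbance tends to zero in $L^2$. In the limit this is a pointwise bound, from which the ISS and the iISS estimate are both read off. The proof needs no iteration, no $L^p$ or $H^1$ energy estimate, no appeal to a maximum principle, and no existence theorem for auxiliary PDEs. It also gives the optimal iISS gain, and thereby shows that one estimate of \cite{ZZ17} needs a correction. For Burgers' equation our argument is a reduced form of the generalized Lyapunov method, and the removal of the smallness assumption is not new.

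Section~\ref{sec:pre} proves the truncation inequality, and Section~\ref{sec:main} states the problems and the results. The two equations are treated in Sections~\ref{sec:transport} and~\ref{sec:burgers}. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and standard facts}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(0,1)$, $\|\cdot\|_\infty$ for the maximum norm on $[0,1]$, and $r_+=\max\{r,0\}$. Throughout, $\mu>0$ and $\alpha=\pi^2\mu$. A \emph{solution} on $[0,T]$ means a strong solution, that is, one in
\[
X_T=C([0,T];L^2)\cap C^1((0,T];L^2)\cap C((0,T];H^2(0,1)).
\]
We use three textbook facts.
\begin{itemize}
\item The functions $\phi_j(x)=\sqrt2\sin(j\pi x)$, $j\geq1$, form an orthonormal basis of $L^2$.
\item Poincar\'e's inequality: $\|z_x\|\geq\pi\|z\|$ for $z\in H^1_0(0,1)$.
\item If $v\in H^1(0,1)$, then $v_+\in H^1(0,1)$ and $(v_+)_x=v_x\mathbf 1_{\{v>0\}}$ a.e. \cite[Lemma~7.6]{GT}.
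\end{itemize}

\subsection{A truncation inequality}

The next lemma is the quadratic case of Stampacchia's truncation method \cite{Stampacchia}; see \cite[Section~10.2]{Brezis} for the heat equation and \cite{ZZ26} for its use in ISS. The vanishing of the convective term was also used in \cite{ZZ17}.

For a closed interval $I\ni0$, possibly unbounded, let $q(r)$ be $r$ minus the point of $I$ nearest to $r$. Thus $|q(r)|=\operatorname{dist}(r,I)$.

\begin{lemma}\label{lem}
Let $c\geq0$, $\nu\in\mathbb R$ and $g\in C([0,T];L^2)$. Suppose that $v\in X_T$ satisfies
\[
v_t-\mu v_{xx}+\nu vv_x+cv=g,\qquad v(0,t),\,v(1,t)\in I,\qquad 0<t\leq T.
\]
Then $z=q(v)$ satisfies
\begin{equation}\label{eq:lem}
\|z(\cdot,T)\|^2\leq e^{-\alpha T}\|z(\cdot,0)\|^2+\frac1\alpha\int_0^Te^{-\alpha(T-s)}\|g(\cdot,s)\|^2\dd s.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The function $q$ is Lipschitz and $(q^2)'=2q$. Hence $E=\|z\|^2$ is continuous on $[0,T]$, with $E'=2\langle v_t,z\rangle$ on $(0,T]$. For $t>0$ we have $z\in H^1_0(0,1)$ and $z_x=v_x\mathbf 1_{\{v\notin I\}}$, so $-\langle v_{xx},z\rangle=\|z_x\|^2$. Since $0\in I$, we have $vz\geq0$. Finally, $vv_xz=(Q(v))_x$, where $Q(r)=\int_0^r sq(s)\dd s$ vanishes on $I$, so $\langle vv_x,z\rangle=0$. Testing the equation with $2z$ therefore gives
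\[
E'\leq-2\mu\|z_x\|^2+2\langle g,z\rangle\leq-2\alpha E+\Big(\alpha E+\frac1\alpha\|g\|^2\Big).
\]
Multiply by $e^{\alpha t}$ and integrate.
\end{IEEEproof}

\section{Problem Formulation and Main Results}\label{sec:main}

\subsection{Problem formulation}

For real constants $m,n,\nu$, consider on $(0,1)\times(0,T]$ the transport PDE
\begin{equation}\label{eq:transport}
u_t-\mu u_{xx}+mu_x+nu=f(x,t)
\end{equation}
and Burgers' equation
\begin{equation}\label{eq:burgers}
u_t-\mu u_{xx}+\nu uu_x=f(x,t),
\end{equation}
each subject to
\begin{equation}\label{eq:data}
u(0,t)=0,\qquad u(1,t)=d(t),\qquad u(x,0)=u_0(x).
\end{equation}
Here $T>0$ is arbitrary. We assume that $f\in C([0,1]\times[0,T])$, $d\in C([0,T])$, and $u_0\in H^1(0,1)$ with $u_0(1)=d(0)$. These assumptions are weaker than those of \cite{ZZ17}. The class $X_T$ expresses the regularity used there, with the initial value attained in $L^2$. Our estimates hold for every solution in this class, and we do not discuss existence. Put
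\begin{gather*}
D(t)=\max_{[0,t]}|d|,\qquad F(t)=\max_{[0,1]\times[0,t]}|f|,\qquad J(t)=\int_0^t\|f(\cdot,s)\|^2\dd s,\\
b=\frac m{2\mu},\qquad c=\frac{m^2}{4\mu}+n,\qquad C_p=2^{\frac{5p-8}{2p-4}}>1\quad(p>2).
\end{gather*}

For \eqref{eq:transport} with $c\geq0$, \cite[Theorem~7]{ZZ17} asserts, for all $p>2$ and $0<\varepsilon<2c+4\mu$, that
\begin{align}
\|u(\cdot,t)\|_\infty&\leq e^{2|b|}\Big(\sqrt{2+2b^2}\,\|u_0\|_{H^1}e^{-(c+2\mu)t}+D(t)+\frac{C_p}\mu F(t)\Big),\tag{T1}\label{T1}\\
\|u(\cdot,t)\|_\infty&\leq e^{2|b|}\Big(\sqrt{2+2b^2}\,\|u_0\|_{H^1}e^{-(c+2\mu-\frac\varepsilon2)t}+D(t)+\sqrt{3J(t)/\varepsilon}\,\Big).\tag{T2}\label{T2}
\end{align}
For \eqref{eq:burgers} with $\nu>0$, \cite[Theorem~8]{ZZ17} asserts that
\begin{align}
\|u(\cdot,t)\|^2&\leq2\|u_0\|^2e^{-(\mu-\varepsilon)t}+2D(t)^2+\frac2\varepsilon J(t),\qquad 0<\varepsilon<\mu,\tag{B1}\label{B1}\\
\|u(\cdot,t)\|^2&\leq2\|u_0\|^2e^{-\mu t}+4D(t)^2+\frac{4C_p}{\mu^2}F(t)^2,\tag{B2}\label{B2}
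\end{align}
provided that $\sup|d|<\mu/\nu$ and $\sup|d|+\frac{C_p}\mu\sup|f|<\mu/\nu$, respectively. Bounds of the form \eqref{T1} or \eqref{B2} express exponential ISS (EISS) with respect to (w.r.t.) $d$ and $f$. Bounds of the form \eqref{T2} or \eqref{B1} express EISS w.r.t.\ $d$ and exponential iISS (EiISS) w.r.t.\ $f$.

\subsection{Main results}

For $c\geq0$ let $\lambda_j=c+\mu\pi^2j^2$, so that $\sum_j1/\lambda_j\leq1/(6\mu)$. Define
\[
K(x,y,s)=e^{b(x-y)}\sum_{j\geq1}e^{-\lambda_js}\phi_j(x)\phi_j(y),\qquad
\Gamma=\sup_{x\in[0,1]}\int_0^\infty\!\!\int_0^1K(x,y,s)^2\dd y\dd s.
\]
For fixed $x$, the terms of the sum are orthogonal in $L^2((0,1)\times(0,\infty))$, with squared norms $\phi_j(x)^2/(2\lambda_j)\leq1/\lambda_j$. Hence the sum converges in that space, and
\begin{equation}\label{eq:Gamma}
\Gamma\leq\frac{e^{2|b|}}{6\mu}.
\end{equation}

\begin{theorem}\label{thm:transport}
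Suppose that $c\geq0$, and let $M=\|u_0\|_\infty-|u_0(1)|$. Every solution of \eqref{eq:transport}, \eqref{eq:data} satisfies, for $0<t\leq T$,
\begin{equation}\label{eq:mainT}
\|u(\cdot,t)\|_\infty\leq e^{|b|}\Big(\sqrt2\,Me^{-(c+\frac{\pi^2}4\mu)t}+D(t)\Big)+\min\Big\{\frac{e^{|b|}}{4\mu}F(t),\ \sqrt{\Gamma J(t)}\Big\}.
\end{equation}
In particular, the following hold in $L^\infty$-norm.
\begin{itemize}
\item[(i)] The system is EISS w.r.t.\ $d$ and $f$, and \eqref{T1} holds for every $p>2$.
\item[(ii)] The system is EISS w.r.t.\ $d$ and EiISS w.r.t.\ $f$, and \eqref{T2} holds for every $\varepsilon>0$ with $\varepsilon\Gamma\leq3e^{4|b|}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:burgers}
Let $\nu\in\mathbb R$. Every solution of \eqref{eq:burgers}, \eqref{eq:data} satisfies, for $0<t\leq T$,
\begin{equation}\label{eq:mainB}
\|u(\cdot,t)\|^2\leq2\|u_0\|^2e^{-\pi^2\mu t}+2D(t)^2+2\min\Big\{\frac{J(t)}{\pi^2\mu},\ \frac{F(t)^2}{\pi^4\mu^2}\Big\}.
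\end{equation}
In particular, \eqref{B1} and \eqref{B2} hold for all $\varepsilon\in(0,\mu)$ and $p>2$, whatever the size of the disturbances.
\end{theorem}

By \eqref{eq:Gamma}, the condition in Theorem~\ref{thm:transport}(ii) holds whenever $\varepsilon\leq18\mu e^{2|b|}$. For example, it covers the whole range $0<\varepsilon<2c+4\mu$ if $c\leq7\mu$. In general it does not cover that range, but every case it omits is false.

\begin{proposition}\label{prop}
Suppose that $c\geq0$. No smaller constant can replace $\Gamma$ in \eqref{eq:mainT} for all $T$ and all data. If $\varepsilon\Gamma>3e^{4|b|}$, then \eqref{T2} fails for a smooth solution with $u_0=0$ and $d=0$. This happens, for instance, when $\mu=1$, $m=0$, $n=200$ and $\varepsilon=400<2c+4\mu$.
\end{proposition}

\section{ISS Properties for the Transport PDE}\label{sec:transport}

\subsection{Proof of the ISS and iISS estimates}

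\begin{IEEEproof}[Proof of Theorem~\ref{thm:transport}]
Since $T$ is arbitrary, it suffices to take $t=T$. Write $D=D(T)$. Let $\rho$ be the multiple of $e^{-bx}$ whose maximum on $[0,1]$ is $1$, so that $e^{-|b|}\leq\rho\leq1$. With $L=\partial_t-\mu\partial_{xx}+c$, equation \eqref{eq:transport} reads $L(\rho u)=\rho f$. Define
\begin{gather*}
h(x,t)=Me^{-(c+\frac{\pi^2}4\mu)t}\Big(\cos\frac{\pi x}2+\sin\frac{\pi x}2\Big),\\
w_N(x,t)=\sum_{j=1}^Na_j(t)\phi_j(x),\qquad a_j(t)=\int_0^te^{-\lambda_j(t-s)}\langle\rho f(\cdot,s),\phi_j\rangle\dd s.
\end{gather*}
The trigonometric factor in $h$ lies in $[1,\sqrt2]$. Differentiation gives $Lh=0$ and $Lw_N=P_N(\rho f)$, where $P_N$ is the orthogonal projection onto the span of $\phi_1,\dots,\phi_N$.

The function $v=\rho u-h-w_N\in X_T$ thus solves $Lv=\rho f-P_N(\rho f)$. At $x=0$ and $x=1$ we have $v\leq|u|\leq D$. At $t=0$ we have $v\leq\|u_0\|_\infty-M=|d(0)|\leq D$. Lemma~\ref{lem}, with $\nu=0$ and $I=(-\infty,D]$, gives
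\begin{equation}\label{eq:tail}
\big\|\big((\rho u-h-w_N)(\cdot,T)-D\big)_+\big\|^2\leq\frac1\alpha\int_0^T\|\rho f-P_N(\rho f)\|^2\dd s.
\end{equation}
As $N\to\infty$, the right-hand side tends to $0$ by dominated convergence. Since $|a_j(T)|\leq F(T)/\lambda_j$, the sums $w_N(\cdot,T)$ converge uniformly to a continuous function $w$, and
\begin{equation}\label{eq:wF}
\|w\|_\infty\leq\frac{\sqrt2}{6\mu}F(T)\leq\frac{F(T)}{4\mu}.
\end{equation}
Hence $\rho u(\cdot,T)\leq h(\cdot,T)+D+w$ a.e., and by continuity everywhere on $[0,1]$. Changing the signs of $u,u_0,d,f$ changes the sign of $w$ and leaves $h$ and $D$ unchanged. Therefore
\begin{equation}\label{eq:point}
\rho(x)|u(x,T)|\leq h(x,T)+D+|w(x)|,\qquad x\in[0,1].
\end{equation}
Moreover, $\rho(y)/\rho(x)=e^{b(x-y)}$, so the definitions of $a_j$ and $K$ give
\begin{equation}\label{eq:kernel}
\frac{w(x)}{\rho(x)}=\int_0^T\!\!\int_0^1K(x,y,T-s)f(y,s)\dd y\dd s.
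\end{equation}
By the Cauchy--Schwarz inequality, $|w|/\rho\leq\sqrt{\Gamma J(T)}$. Dividing \eqref{eq:point} by $\rho$ and using this bound or \eqref{eq:wF} proves \eqref{eq:mainT}.

Statements (i) and (ii) follow because $M\leq\int_0^1|u_0'|\dd x\leq\|u_0\|_{H^1}$, $\pi^2/4>2$ and $C_p>1$.
\end{IEEEproof}

\begin{remark}
The individual ingredients are classical. An exponential change of unknown is used in \cite{ZZ17}, and the $w_N$ are Galerkin approximations. Eigenfunction expansions and positive trigonometric weights were used for ISS in \cite{KK16,KK17,KK21}. The saving comes from combining them in \eqref{eq:tail}, which handles $u_0$, $d$ and $f$ in one step and serves both estimates.

By comparison, \cite[Theorem~2.1]{KK21} concerns classical solutions and measures $f$ by a weighted supremum. The parabolic construction in \cite[Section~3]{ZZ26} uses the functionals $\int(\pm u-k)_+^{p+1}\dd x$ with $p>1$, so that $L^\infty$ is a limiting case, and its level $k$ depends on $\sup|f|$ and on a positive lower bound for the reaction coefficient. A bound in terms of $\sup|f|$ does not give the bound in terms of $J$ in \eqref{eq:mainT}.
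\end{remark}

\subsection{Optimality of the iISS gain}

This subsection is not used in the proof of either theorem.

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
Let $0\leq\gamma<\Gamma$. Choose $x$ and $T$ such that $A=\int_0^T\!\int_0^1K(x,y,s)^2\dd y\dd s>\gamma$. Consider the disturbances
\[
f(y,s)=\frac1{\rho(y)}\sum_{j=1}^Ng_j(s)\phi_j(y),\qquad N\geq1,\quad g_j\text{ polynomials}.
\]
They are smooth, and dense in $L^2((0,1)\times(0,T))$. For each of them $P_N(\rho f)=\rho f$, so $u=w_N/\rho$ is a smooth solution of \eqref{eq:transport}, \eqref{eq:data} with $u_0=0$ and $d=0$. Its value $u(x,T)$ is given by \eqref{eq:kernel}. As $f$ tends to $K(x,\cdot,T-\cdot)$ in $L^2$, the ratio $u(x,T)^2/J(T)$ tends to $A$. Hence some such $f$ satisfies
\[
|u(x,T)|>\sqrt{\gamma J(T)}.
\]
This proves the first claim, and the choice $\gamma=3e^{4|b|}/\varepsilon$ proves the second.

For $\mu=1$, $m=0$ and $n=200$, take $x=\frac12$ in the definition of $\Gamma$. Orthogonality gives
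\[
\Gamma\geq\sum_{j\text{ odd}}\frac1{\lambda_j}>\frac1{200+\pi^2}+\frac1{200+9\pi^2}>\frac1{210}+\frac1{289}>\frac3{400},
\]
which proves the last claim.
\end{IEEEproof}

\begin{remark}
The derivation of \eqref{T2} in \cite{ZZ17} applies Poincar\'e's inequality to a term $(\mu-\frac\varepsilon2)\|\widetilde w_{xx}\|^2$, a step that requires $\varepsilon\leq2\mu$. Replacing $3$ by a larger absolute constant would not repair the statement. Indeed, for $\mu=1$, $m=0$ and $\varepsilon=2n$ we have $\varepsilon\Gamma\geq\sum_{j\text{ odd}}2n/(n+\pi^2j^2)$, which is unbounded as $n\to\infty$. The qualitative EiISS assertion of \cite{ZZ17} remains true for every $c\geq0$, by \eqref{eq:mainT}.
\end{remark}

\section{ISS Properties for Burgers' Equation}\label{sec:burgers}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:burgers}]
Again take $t=T$. Apply Lemma~\ref{lem} to $v=u$, with $c=0$, $g=f$ and $I=[-D(T),D(T)]$. Since $|u|\leq|z|+D(T)$ and $|z(\cdot,0)|\leq|u_0|$,
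\[
\|u(\cdot,T)\|^2\leq2\|u_0\|^2e^{-\alpha T}+2D(T)^2+\frac2\alpha\int_0^Te^{-\alpha(T-s)}\|f(\cdot,s)\|^2\dd s.
\]
The integral is at most $J(T)$ and at most $F(T)^2/\alpha$, which proves \eqref{eq:mainB}. Estimates \eqref{B1} and \eqref{B2} follow because $\alpha>\mu>\varepsilon$ and $C_p>1$.
\end{IEEEproof}

\begin{remark}
In \cite{ZZ17,ZZ19}, smallness of the disturbances is needed to absorb a cross term created by splitting the nonlinear equation. No such term arises here. The functional $\|q(u)\|^2$ is the endpoint $p=1$ of the family in \cite[Section~3]{ZZ26}, up to a constant factor. Working at this endpoint gives the $L^2$-norm without a limit in $p$, and keeping $f$ out of the truncation level gives \eqref{B1} and \eqref{B2} together. For Burgers' equation these are the only simplifications that we claim over the method as presented there.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

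One quadratic truncation inequality gives the estimates \eqref{T1}, \eqref{B1} and \eqref{B2} of \cite{ZZ17} with better constants, and gives \eqref{T2} in every case in which it is true. For Burgers' equation it is applied to the solution itself. For the transport PDE with $\frac{m^2}{4\mu}+n\geq0$ it is applied after subtracting an explicit finite sum, which takes the place of both the subsystems and the De~Giorgi iteration. That step uses linearity and the convergence of $\sum_j1/\lambda_j$, so the argument does not by itself give $L^\infty$ estimates for nonlinear equations or in higher dimensions.

\end{document}
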